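\documentclass[a4paper,10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathrsfs,parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}^d}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\lt}{\mathscr{L}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\M}{\mathscr{M}_\infty}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Weyl laws for twisted transfer operators]{Short proofs of the singular value Weyl laws for permutation-twisted transfer operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of Naud's Weyl laws for the singular values of holomorphic transfer operators twisted by $N\times N$ permutation matrices. The counting law, previously known with high probability, holds for every choice of permutations. For independent uniform permutations, we prove the smooth law, and the trace asymptotics behind it, by working directly with trace class coefficients. No finite rank approximation is needed. This removes the assumption that the singular values of the coefficients decay exponentially, and improves the error for $C^5$ test functions from $O(\log N/N)$ to $O(1/N)$.
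\end{abstract}

\subjclass[2020]{37C30, 60B20}
\keywords{Transfer operators, Singular values, Random permutations, Polynomial method}

\maketitle
\tableofcontents

\section{Setting and introduction}

Since the work of Ruelle \cite{Ruelle}, analytic expanding dynamics has been studied through weighted composition operators on spaces of holomorphic functions, see also \cite{BJ}. Passing to a finite cover twists these operators by permutation matrices, as happens for random hyperbolic surfaces in \cite{MN}. Naud \cite{Naud} recently described their singular values when the permutations are large and random. The purpose of this note is to simplify the proofs of his main theorems.

Here is the model. Fix $d\geq 2$, a bounded simply connected domain $\Omega_0\subset\C$, and
\begin{enumerate}
\item holomorphic maps $\gamma_1,\ldots,\gamma_d:\Omega_0\to\Omega_0$ with $\overline{\gamma_j(\Omega_0)}\subset\Omega_0$,
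\item a bounded holomorphic function $G:\Omega_0\to\C$.
\end{enumerate}
These assumptions are implied by those of \cite{Naud}, which also include regularity at the boundary. On the Bergman space $H^2(\Omega_0)$ of square integrable holomorphic functions, put $W_jf:=(e^Gf)\circ\gamma_j$. These operators are trace class, see \S2. Given permutations $\sigma_1,\ldots,\sigma_d\in\mathcal S_N$ with matrices $U_1,\ldots,U_d$, the {\it twisted transfer operator} is
$$\lt_N:=\sum_{j=1}^d W_j\otimes U_j\quad\text{on}\quad H^2(\Omega_0)\otimes\C^N.$$
The symbols $\Prob_N$ and $\Exp_N$ refer to independent uniform permutations, and $\Vert\cdot\Vert_1$ is the trace norm.

Let $\mathcal N(r)$ be the number of singular values of $\lt_N$ which are at least $1/r$. The first result involves no randomness.

\begin{thm}\label{count}
Set $r_0=\Vert e^{-G}\Vert_{H^2}/\Vert 1\Vert_{H^2}$ and $C_0=\sum_j\Vert W_j\Vert_1$. For all $N\geq1$, all $\sigma_1,\ldots,\sigma_d\in\mathcal S_N$ and all $r\geq r_0$,
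$$\frac{N}{d+1}\leq\mathcal N(r)\leq C_0rN.$$
\end{thm}

This contains \cite[Theorem 1.3]{Naud}, which gives $C^{-1}N\leq\mathcal N(r_0)\leq CN$, for some $C$ and $r_0$, with probability $1-O_k(N^{-k})$ for every $k$. The proof there computes the limits of all the centered moments of the squared Hilbert--Schmidt norm. We use instead the identity $W_j(e^{-G})=1$, which reduces the lower bound to a property of the matrix $U_1+\ldots+U_d$.

To locate the singular values, let $\F$ be the free group on $a_1,\ldots,a_d$, and let $\lambda(w)\delta_g=\delta_{wg}$ be its left regular representation. Define
$$\M:=\Big(\sum_{j=1}^d W_j\otimes\lambda(a_j)\Big)^*\Big(\sum_{j=1}^d W_j\otimes\lambda(a_j)\Big)\quad\text{on}\quad H^2(\Omega_0)\otimes\ell^2(\F).$$
Let $\mathcal V_N\subset\C^N$ consist of the vectors with zero sum. Then $V_N:=H^2(\Omega_0)\otimes\mathcal V_N$ is invariant under $\lt_N$ and $\lt_N^*$.

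\begin{thm}\label{smooth}
There is a finite positive Radon measure $\mu_\infty$ with
$$\Sp(\M)\setminus\{0\}\subset\supp(\mu_\infty)\subset\Sp(\M)$$
such that, whenever $\varphi(x)=x\psi(x)$ with $\psi$ continuous on $\R$,
$$\lim_{N\to\infty}\frac1N\,\Exp_N\Tr\varphi(\lt_N^*\lt_N|_{V_N})=\int\psi\,d\mu_\infty.$$
\end{thm}

Every $\varphi\in C_0^\infty(\R)$ with $\varphi(0)=0$ has this form, so we recover \cite[Theorem 1.5]{Naud}.

In \cite{Naud} that theorem is deduced from an abstract estimate with an error term, which we also prove. Let $\Hi$ be a separable Hilbert space, and consider a finite formal sum
$$\X=\sum_{w\in\F}A_w\,w,\qquad A_w\ \text{trace class on }\Hi.$$
It is {\it self-adjoint} if $A_{w^{-1}}=A_w^*$ for all $w$. Let $\phi_N:\F\to\mathcal S_N$ be the homomorphism with $\phi_N(a_j)=\sigma_j$, and let $\pi_N(w)$ be the matrix of $\phi_N(w)$ restricted to $\mathcal V_N$. We write
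$$\pi_N(\X)=\sum_wA_w\otimes\pi_N(w),\qquad\lambda(\X)=\sum_wA_w\otimes\lambda(w).$$
A bounded operator $T$ on $\Hi\otimes\ell^2(\F)$ has blocks $T_{g,h}$, $g,h\in\F$, which are operators on $\Hi$ of norm at most $\Vert T\Vert$. We put $\tau(T):=\Tr(T_{\id,\id})$ when this block is trace class. For self-adjoint $\X$, the quantity to be estimated is
$$\Delta_N(\psi):=\frac1N\,\Exp_N\Tr\big(\pi_N(\X)\,\psi(\pi_N(\X))\big)-\tau\big(\lambda(\X)\,\psi(\lambda(\X))\big).$$

\begin{thm}\label{main}
Let $\X\neq0$ be self-adjoint, with trace class coefficients supported on words of length at most $q$, where $q\geq1$ is an integer. Set
$$B=\sum_w\Vert A_w\Vert_1,\qquad K=\sum_w\Vert A_w\Vert.$$
There is a constant $C_K$, depending only on $K$, such that for all $N\geq1$ and all $\psi\in C^5([-K,K])$,
$$|\Delta_N(\psi)|\leq C_K\,\frac{B\,(dq)^4}{N}\,\Vert\psi\Vert_{C^5([-K,K])}.$$
\end{thm}

This contains \cite[Theorem 5.10]{Naud}, where $\X$ is also assumed positive, the singular values of the $A_w$ must decay exponentially, and the bound has an extra factor $\log N$.

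For matrix coefficients, an estimate of this kind is due to Chen, Garza-Vargas, Tropp and van Handel \cite[Corollary 7.2]{CGTVH}. Their bound grows with the size of the matrices. To apply it, Naud approximates the coefficients by operators of rank $O(\log N)$, and controls the errors with exponential classes and the Helffer--Sj\"ostrand formula. Our observation is that this whole reduction can be omitted. The polynomial method of \cite{CGTVH} needs the dimension only for an a priori bound on the trace, and here we have
$$|\Delta_N(\psi)|\leq2B\sup_{[-K,K]}|\psi|$$
in any dimension. The ingredients of this bound already appear in \cite[Proposition 5.5, Lemma 5.8]{Naud}. We feed it directly into the interpolation argument of \cite{CGTVH}, which is short at this order and is given in full. Apart from basic analysis and operator theory, the proofs of the three theorems quote only A.~Markov's inequality for the derivative of a polynomial.

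{\bf Organization of the paper.} Theorem \ref{count} is proved in \S2. In \S3 we establish the a priori bound and count fixed points of words, which is enough for Theorem \ref{smooth}. The same two facts give Theorem \ref{main} in \S4.

{\bf Related questions.} After \cite[Corollary 1.6]{Naud} it is asked whether the smooth law holds with high probability, and not only on average. It does, by a standard concentration argument which we record in \S5 as a complement. The Poisson limit theorem \cite[Proposition 1.4]{Naud} is no longer needed for the counting law, and we do not reprove it. For expansions to all orders in $1/N$ in the finite dimensional case, see \cite{CGTVH} and the different approach of Parraud \cite{Parraud}.

\section{Trace norm and the deterministic Weyl law}

\subsection{The upper bound}
This part is classical, see \cite{BJ} and \cite[\S2.3]{Naud}. Choose a conformal map $\Phi$ from $\Omega_0$ onto the unit disc. The functions
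$$g_n=\sqrt{(n+1)/\pi}\;\Phi'\,\Phi^n,\qquad n\geq0,$$
form an orthonormal basis of $H^2(\Omega_0)$. On the compact set $\overline{\gamma_j(\Omega_0)}$, the function $e^G\Phi'$ is bounded and $|\Phi|\leq\rho$ for some $\rho<1$. Hence $\Vert W_jg_n\Vert\leq C\sqrt{n+1}\,\rho^n$. Since expansions in this basis converge locally uniformly, $W_j$ is the sum of the rank one operators $\langle\,\cdot\,,g_n\rangle W_jg_n$. Their norms are summable, so $W_j$ is trace class.

For a trace class operator $A$ and a unitary matrix $U$ of size $n$, we have $|A\otimes U|=|A|\otimes I$, and so
\begin{equation}\label{tensor}
\Vert A\otimes U\Vert_1=n\Vert A\Vert_1.
\end{equation}
It follows that $\mathcal N(r)\leq r\Vert\lt_N\Vert_1\leq C_0rN$.

\subsection{The lower bound}
Put $S=U_1+\ldots+U_d$. Let $E\subset\C^N$ be spanned by the eigenvectors of $S^*S$ with eigenvalue at least $1$, and let $n=\dim E$. Permutation matrices have non-negative trace and $\Vert S\Vert\leq d$, so
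$$dN\leq\sum_{i,j}\Tr(U_i^*U_j)=\Tr(S^*S)\leq d^2n+(N-n).$$
Thus $n\geq N/(d+1)$. Since $W_j(e^{-G})=1$ for every $j$, we have for all $u\in E$
$$\Vert\lt_N(e^{-G}\otimes u)\Vert=\Vert1\otimes Su\Vert\geq\Vert1\otimes u\Vert=r_0^{-1}\Vert e^{-G}\otimes u\Vert.$$
The min-max principle gives $\mathcal N(r_0)\geq n$, which proves Theorem \ref{count}. $\square$

\section{Fixed points and the smooth Weyl law}

From now on $\X,q,B,K$ are as in Theorem \ref{main}, and $\Vert\psi\Vert_\infty$ is the supremum of $|\psi|$ on $[-K,K]$. This interval contains the spectra of the self-adjoint operators $\pi_N(\X)$ and $\lambda(\X)$.

\subsection{An a priori bound}

\begin{lem}\label{apriori}
For all $N\geq1$ and all continuous $\psi$, the number $\Delta_N(\psi)$ is well defined and $|\Delta_N(\psi)|\leq2B\Vert\psi\Vert_\infty$.
\end{lem}

\noindent{\it Proof}. By (\ref{tensor}) we have $\Vert\pi_N(\X)\Vert_1\leq NB$, so the first term of $\Delta_N(\psi)$ has modulus at most $B\Vert\psi\Vert_\infty$. For any bounded $T$, the block $(\lambda(\X)T)_{\id,\id}=\sum_wA_wT_{w^{-1},\id}$ is trace class, and
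\begin{equation}\label{tau}
|\tau(\lambda(\X)T)|\leq B\Vert T\Vert.
\end{equation}
Taking $T=\psi(\lambda(\X))$ bounds the second term. $\square$

In \cite{Naud}, $\tau(\lambda(\X)\psi(\lambda(\X)))$ is defined for polynomials and then extended by continuity. By (\ref{tau}), the two definitions agree.

\subsection{Polynomial test functions}
Write $(N)_m=N(N-1)\cdots(N-m+1)$, with $(N)_0=1$. The count in the next proof is due to Nica \cite{Nica} and Linial--Puder \cite{LP}, see also \cite[\S5]{CGTVH}.

\begin{lem}\label{rational}
Let $\psi$ be a polynomial of degree at most $k$, and put $L=(k+1)q$. There is a polynomial $P$ of degree less than $dL$ such that
$$\Delta_N(\psi)=\frac{P(N)}{(N)_L^{\,d}}\qquad\text{for all }N\geq L.$$
\end{lem}

\noindent{\it Proof}. Expand $\X\psi(\X)=\sum_{|w|\leq L}C_w\,w$. The $C_w$ are trace class and independent of $N$. The trace of $\pi_N(w)$ is the number of fixed points of $\phi_N(w)$ minus one. Setting $p_N(w)=\Prob_N(\phi_N(w)(1)=1)$, we get by symmetry
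$$\Delta_N(\psi)=\sum_{w\neq\id}\Tr(C_w)\,p_N(w)-\frac1N\sum_w\Tr(C_w).$$
The last term has the required form, because $N$ is a factor of $(N)_L$. It remains to treat $p_N(w)$ for a reduced word $w=s_\ell\cdots s_1$ with $1\leq\ell\leq L$.

The trajectory of $1$ is the sequence $i_0=1$, $i_t=\phi_N(s_t)(i_{t-1})$. To any sequence $(i_0,\ldots,i_\ell)$ with $i_0=i_\ell=1$, attach a graph whose vertices are the values $i_t$. Step $t$ gives the edge $i_{t-1}\to i_t$ with label $j$ if $s_t=a_j$, and the edge $i_t\to i_{t-1}$ with label $j$ if $s_t=a_j^{-1}$. Repeated labelled edges are counted once. Let $v$ be the number of vertices, and $m_j\leq L$ the number of edges with label $j$.

The sequence is the trajectory exactly when $\sigma_j(i)=i'$ for each edge $i\to i'$ with label $j$. This has probability $\prod_j1/(N)_{m_j}$ if the edges of each label define an injective partial map, and probability $0$ otherwise. That condition, and the numbers $v,m_j$, depend only on the partition of $\{0,\ldots,\ell\}$ according to equal values of $i_t$. Each partition comes from $(N-1)_{v-1}$ sequences. Summing over the partitions which satisfy the condition, a finite family independent of $N$, we find
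$$(N)_L^{\,d}\;p_N(w)=\sum\,(N-1)_{v-1}\prod_{j=1}^d(N-m_j)_{L-m_j}.$$
Each term is a polynomial in $N$ of degree $dL+v-1-\sum_jm_j$. As $w$ is reduced, the sequence traces a closed non-backtracking walk of positive length. The graph is therefore connected and not a tree, so $\sum_jm_j\geq v$ and the degree is less than $dL$. $\square$

\subsection{The limit measure and proof of Theorem \ref{smooth}}
Lemma \ref{rational} shows that $\Delta_N(\psi)\to0$ for polynomials. By Lemma \ref{apriori} and the Weierstrass theorem, the same holds for all continuous $\psi$. We apply this to
$$\X=\sum_{i,j}W_i^*W_j\;a_i^{-1}a_j,\qquad\pi_N(\X)=\lt_N^*\lt_N|_{V_N},\qquad\lambda(\X)=\M.$$
The limit in Theorem \ref{smooth} thus exists and equals $\tau(\M\psi(\M))$. For a Borel set $J\subset\R$, put
$$\mu_\infty(J):=\tau(\M\mathbf 1_J(\M))=\sum_n\big\Vert\M^{1/2}\mathbf 1_J(\M)(g_n\otimes\delta_\id)\big\Vert^2.$$
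This is a sum of positive measures carried by $\Sp(\M)$, and it is finite by (\ref{tau}). The spectral theorem gives $\int\psi\,d\mu_\infty=\tau(\M\psi(\M))$.

For the remaining inclusion we use the usual faithfulness argument, as in \cite[Proposition 5.5]{Naud}. Let $J\subset(0,\infty)$ be an open interval with $\mu_\infty(J)=0$. The operator $\M^{1/2}\mathbf 1_J(\M)$ vanishes on $H^2(\Omega_0)\otimes\delta_\id$. It commutes with the right translations of $\F$, since $\M$ does, so it vanishes everywhere. As $0\notin J$, we get $\mathbf 1_J(\M)=0$, that is $J\cap\Sp(\M)=\emptyset$. $\square$

\section{The polynomial method with trace class coefficients}

Both steps of this section follow \cite{CGTVH}, with Lemma \ref{apriori} as the input.

\subsection{Interpolation}
Markov's inequality \cite[Chapter 3]{Cheney} states that a real polynomial $f$ of degree at most $D$ satisfies, for every $b>0$,
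\begin{equation}\label{markov}
\max_{[0,b]}|f'|\leq\frac{2D^2}{b}\max_{[0,b]}|f|.
\end{equation}

\begin{propo}\label{poly}
If $\psi$ is a real polynomial of degree at most $k$ with $\Vert\psi\Vert_\infty\leq1$, then for all $N\geq1$,
$$|\Delta_N(\psi)|\leq\frac{32B\,(dq)^4(k+1)^4}{N}.$$
\end{propo}

\noindent{\it Proof}. Take $L$ and $P$ from Lemma \ref{rational}, and set $D=dL$ and $M=2D^2$. The claim reads $|\Delta_N(\psi)|\leq8BM^2/N$. For $N<M$ it follows from Lemma \ref{apriori}.

The numbers $\Delta_N(\psi)$ are real, so $f(x):=x^DP(1/x)$ is a real polynomial. It has degree at most $D$, and $f(0)=0$ since $\deg P<D$. For all $N\geq M$,
$$f(1/N)=\kappa_N\Delta_N(\psi),\qquad\text{where}\quad1\geq\kappa_N:=\prod_{m=0}^{L-1}\Big(1-\frac mN\Big)^d\geq1-\frac{dL^2}{2N}\geq\frac12.$$
By Lemma \ref{apriori}, $|f|\leq2B$ at these points $1/N$. Every point of $[0,1/M]$ is within $1/(2M^2)$ of one of them. If $R$ is the maximum of $|f'|$ on $[0,1/M]$, then (\ref{markov}) gives
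$$R\leq M^2\max_{[0,1/M]}|f|\leq M^2\Big(2B+\frac{R}{2M^2}\Big),$$
so $R\leq4BM^2$. Since $f(0)=0$, we conclude for $N\geq M$ that
$$|\Delta_N(\psi)|\leq2|f(1/N)|\leq\frac{2R}{N}\leq\frac{8BM^2}{N}.\qquad\square$$

\subsection{End of proof of Theorem \ref{main}}
Let $\psi\in C^5([-K,K])$. Expand the even periodic function $F(\theta)=\psi(K\cos\theta)$ as $\sum_{k\geq0}c_k\cos k\theta$. By Cauchy--Schwarz, and Parseval's identity for $F$ and $F^{(5)}$,
$$\sum_k(k+1)^4|c_k|\leq\frac{\pi}{\sqrt6}\Big(\sum_k(k+1)^{10}|c_k|^2\Big)^{1/2}\leq C'_K\Vert\psi\Vert_{C^5([-K,K])}.$$
In particular $\psi=\sum_kc_k\psi_k$ uniformly on $[-K,K]$, where $\psi_k$ is the rescaled Chebyshev polynomial defined by $\psi_k(K\cos\theta)=\cos k\theta$. It has degree $k$ and $\Vert\psi_k\Vert_\infty=1$. Lemma \ref{apriori} lets us apply $\Delta_N$ term by term, and Proposition \ref{poly} yields
$$|\Delta_N(\psi)|\leq\sum_k|c_k|\,|\Delta_N(\psi_k)|\leq32\,C'_K\,\frac{B(dq)^4}{N}\,\Vert\psi\Vert_{C^5([-K,K])}.\qquad\square$$

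\section{A complement: concentration}

This section is not used above. The method is standard; see \cite[\S6]{BCZ} for a similar argument applied to sums of permutation matrices. We use McDiarmid's inequality \cite{McD}: if a real function $Z$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\Prob(|Z-\Exp Z|\geq t)\leq2\exp(-2t^2/(nc^2))$ for all $t>0$.

\begin{propo}
Let $\X$ be as in Theorem \ref{main}. Let $\varphi(x)=x\psi(x)$, where $\psi\in C^1([-K,K])$ is real and $\Vert\varphi'\Vert_\infty\leq1$. Then $Z_N=\frac1N\Tr\varphi(\pi_N(\X))$ satisfies, for all $t>0$,
$$\Prob_N\big(|Z_N-\Exp_NZ_N|\geq t\big)\leq2\exp\Big(-\frac{Nt^2}{18\,d\,q^2B^2}\Big).$$
\end{propo}

\noindent{\it Proof}. If $X,Y$ are self-adjoint trace class operators of norm at most $K$, then
$$|\Tr\varphi(X)-\Tr\varphi(Y)|\leq\Vert\varphi'\Vert_\infty\Vert X-Y\Vert_1.$$
For polynomial $\psi$, integrate $\frac{d}{ds}\Tr\varphi(X_s)=\Tr(\varphi'(X_s)(X-Y))$ along $X_s=Y+s(X-Y)$. In general, approximate $\psi$ by polynomials in $C^1$.

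A uniform permutation can be sampled as a product of transpositions $(1\,k_1)\cdots(N\,k_N)$, with independent $k_i$ uniform in $\{1,\ldots,i\}$. So $Z_N$ is a function of $dN$ independent variables. Changing one of them alters a single $U_j$ in at most three columns, hence by at most $6$ in trace norm. By telescoping, $\pi_N(w)$ changes by at most $6|w|$ in trace norm, and $\pi_N(\X)$ by at most $6qB$. McDiarmid's inequality applies with $c=6qB/N$. $\square$

Combining this with Theorem \ref{smooth}, we obtain the following. For every $\varphi\in C_0^\infty(\R)$ with $\varphi(0)=0$ and every $\epsilon>0$, there is $c>0$ such that for all large $N$,
$$\Prob_N\left(\Big|\frac1N\Tr\varphi(\lt_N^*\lt_N|_{V_N})-\int\frac{\varphi(x)}{x}\,d\mu_\infty(x)\Big|\geq\epsilon\right)\leq e^{-cN}.$$

\begin{thebibliography}{99}

\bibitem{BJ}
Oscar~F. Bandtlow and Oliver Jenkinson.
\newblock Explicit eigenvalue estimates for transfer operators acting on spaces of holomorphic functions.
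\newblock {\em Adv. Math.}, 218(3):902--925, 2008.

\bibitem{BCZ}
Anirban Basak, Nicholas Cook, and Ofer Zeitouni.
\newblock Circular law for the sum of random permutation matrices.
\newblock {\em Electron. J. Probab.}, 23:Paper No. 33, 2018.

\bibitem{CGTVH}
Chi-Fang Chen, Jorge Garza-Vargas, Joel~A. Tropp, and Ramon van Handel.
\newblock A new approach to strong convergence.
\newblock {\em Ann. of Math. (2)}, 203(2), 2026. arXiv:2405.16026.

\bibitem{Cheney}
E.~W. Cheney.
\newblock {\em Introduction to approximation theory}.
\newblock McGraw-Hill, New York, 1966.

\bibitem{LP}
Nati Linial and Doron Puder.
\newblock Word maps and spectra of random graph lifts.
\newblock {\em Random Structures Algorithms}, 37(1):100--135, 2010.

\bibitem{MN}
Michael Magee and Fr\'ed\'eric Naud.
\newblock Explicit spectral gaps for random covers of {R}iemann surfaces.
\newblock {\em Publ. Math. Inst. Hautes \'Etudes Sci.}, 132:137--179, 2020.

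\bibitem{McD}
Colin McDiarmid.
\newblock On the method of bounded differences.
\newblock In {\em Surveys in combinatorics, 1989}, volume 141 of {\em London Math. Soc. Lecture Note Ser.}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Naud}
Fr\'ed\'eric Naud.
\newblock Randomly twisted transfer operators and singular values statistics.
\newblock Preprint, arXiv:2605.23530, 2026.

\bibitem{Nica}
Alexandru Nica.
\newblock On the number of cycles of given length of a free word in several random permutations.
\newblock {\em Random Structures Algorithms}, 5(5):703--730, 1994.

\bibitem{Parraud}
F\'elix Parraud.
\newblock The tail probability of the norm of polynomials in random permutations.
\newblock Preprint, arXiv:2612.40313.

\bibitem{Ruelle}
David Ruelle.
\newblock Zeta-functions for expanding maps and {A}nosov flows.
\newblock {\em Invent. Math.}, 34(3):231--242, 1976.

\end{thebibliography}
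\end{document}
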